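# Nonlinear detectability under sparse random sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-based detectability asks a nonlinear system to satisfy a condition tied to its sampling instants. We show that no such condition is needed if the instants are random. Consider a discrete-time system that has a Lipschitz output map and is exponentially incrementally input/output-to-state stable (i-IOSS). Let each instant be sampled with conditional probability at least $p>0$. We construct a global state estimator that is robustly exponentially stable in a moment whose order, for small $p$, is proportional to $p$. This dependence on $p$ is optimal. If the disturbances decay at the detectability rate, an expected $O(\log^2 t)$ random samples up to time $t$ give almost sure exponential convergence. For Lipschitz systems on compact sets that are merely i-IOSS, we obtain a robust bound on the time-averaged error for every $p>0$. Randomness is essential: for every density below one, there is a scalar exponentially i-IOSS system on which all deterministic sampling rules of that density fail. The estimators are explicit but not computationally efficient.

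## I. Introduction

Measurements are often costly or unreliable. A hormone level is known only when blood is drawn, and a remote observer sees only the packets that reach it. One would therefore like to know whether a system that can be estimated from its complete output can still be estimated from a small fraction of it.

With complete measurements, robust nonlinear estimation is governed by incremental input/output-to-state stability (i-IOSS) [2]–[4]. Krauss, Lopez and Müller [1] introduced a sample-based version of this property. They proved that it follows from i-IOSS, for a $\mathcal K$-continuous output map, if all output differences are eventually dominated by earlier sampled ones and by the disturbances. Finding sampling schemes that meet this condition was left for future work.

Other deterministic results concern linear systems [5], sufficiently fast sampling [6], or event triggers that inspect every output [7]. For random sampling, the linear theory is well developed. The Kalman filter has a critical arrival probability for mean-square stability [8], but its covariance is bounded in probability at every positive rate [9]. For nonlinear systems there are local results on the extended Kalman filter [10] and necessary conditions for mean-square stability [11]. We know of no earlier global result that covers nonlinear detectable systems at arbitrarily low rates.

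The contributions of this paper are the following.

1. For systems with Lipschitz output map, one exponential detectability property of the complete output is necessary and sufficient for robust exponential estimation, in some moment, at any positive random sampling rate (Theorem 1). Neither differentiability nor compactness is required. Inputs and disturbances may react to earlier sampling decisions.
2. If the disturbances decay at the detectability rate, sampling time $t$ with probability of order $(\ln t)/t$ is enough (Theorem 2).
3. For general i-IOSS Lipschitz systems on compact sets, every positive rate gives a robust bound on the time-averaged error (Theorem 3).
4. Examples show that deterministic sampling cannot achieve this, that the moment order and the logarithm of the noise gain have the best possible order in $p$, and that general i-IOSS does not give a uniform bound at individual times.

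The difficulty is that an estimator must rule out trajectories chosen *after* the sampling instants are known. In one of our examples, almost every realization of the instants admits an unbounded trajectory that reproduces the data of the zero solution. We therefore run weighted copies of a full-measurement estimator on guessed outputs and improve the guesses in rounds.

The weight argument of Lemma 1 is the halving argument of online learning [12], combined with random queries as in label-efficient prediction [13]. The adaptation to an unknown error size follows Lepskii [14]. The main new step is Lemma 2 and its iteration. It divides the cost of guessing by any prescribed factor, at the price of a coarser precision.

Section II gives the setting. Sections III and IV treat exponential and general detectability. Section V contains the examples, and Section VI concludes.

## II. Preliminaries and Setup

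We consider the system
$$x(t+1)=f(x(t),u(t),w(t)),\qquad y(t)=h(x(t))+v(t).\tag{1}$$
The state lies in a closed set $\mathbb X\subseteq\mathbb R^n$, the known input in a Borel set $\mathbb U$ of a Euclidean space, and the disturbance in a closed set $\mathbb W\subseteq\mathbb R^q$ containing $0$. The maps $f:\mathbb X\times\mathbb U\times\mathbb W\to\mathbb X$ and $h:\mathbb X\to\mathbb R^m$ are continuous.

We write $a\oplus b=\max\{a,b\}$ and $\bar w(t)=|w(t)|\oplus|v(t)|$. The closed Euclidean ball is $B(z,r)$, and empty maxima are zero. The classes $\mathcal K$, $\mathcal L$ and $\mathcal{KL}$ are the usual ones. For two solutions with the same input, $\Delta x$, $\Delta w$ and $\Delta h$ denote the differences of their states, disturbances and noise-free outputs.

**Definition 1 (i-IOSS [2]).** System (1) is i-IOSS if there are $\beta\in\mathcal{KL}$ and $\gamma_1,\gamma_2\in\mathcal K$ such that any two solutions with the same input satisfy, for all $t\ge0$,
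$$|\Delta x(t)|\le\beta(|\Delta x(0)|,t)\oplus\gamma_1\big(\max_{\tau<t}|\Delta w(\tau)|\big)\oplus\gamma_2\big(\max_{\tau<t}|\Delta h(\tau)|\big).\tag{2}$$

Sample-based i-IOSS [1] requires (2) with the last maximum restricted to the sampling instants.

**Definition 2 (Exponential detectability).** System (1) is exponentially detectable if there are $C\ge1$ and $\lambda\in(0,1)$ such that any two solutions with the same input satisfy, for all $t\ge0$,
$$|\Delta x(t)|\le C\lambda^t|\Delta x(0)|\oplus C\max_{\tau<t}\lambda^{t-\tau}\big((|w_1(\tau)|+|w_2(\tau)|)\oplus|\Delta h(\tau)|\big).\tag{3}$$

Exponential i-IOSS is (3) with $|\Delta w|$ in place of $|w_1|+|w_2|$, so it implies exponential detectability.

**Assumption 1.** The map $h$ is Lipschitz with constant $L_h\ge1$.

Under Assumption 1, inequality (3) at $t=1$ gives, with $L=CL_h$,
$$|f(x,u,w)-f(x',u,0)|\le L\,(|x-x'|\oplus|w|).\tag{4}$$

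The output is measured only at the times in a random set $K\subseteq\{0,1,\dots\}$.

**Assumption 2 (Random sampling).** There are $p\in(0,1)$, an integer $d\ge1$ and a filtration $(\mathcal F_t)$ such that
$$\mathbb P(t\in K\mid\mathcal F_t)\ge p\quad\text{for all }t.\tag{5}$$
The initial state and the prior guess $\hat x(0)\in\mathbb X$ are $\mathcal F_0$-measurable. The noise $v(t)$ is $\mathcal F_t$-measurable, $u(t)$ and $w(t)$ are $\mathcal F_{t+1}$-measurable, and $\{t\in K\}\in\mathcal F_{t+d}$.

**Remark 1.** The case $d=1$ covers Bernoulli sampling and Markov losses with positive arrival probabilities. It allows feedback, and disturbances chosen with knowledge of all earlier sampling decisions. Deterministic samples may be added to bound the gaps. Larger $d$ covers, for instance, one uniformly chosen instant in each block of length $N\ge2$, with $d=N$ and $p=1/N$.

Let $\mathcal I_t$ consist of $\hat x(0)$, the inputs before $t$, the set $K\cap[0,t-d]$ and the outputs at those instants. Both $\mathcal I_t$ and $y(t)$ are $\mathcal F_t$-measurable. An estimator computes $\hat x(t)$ from $\mathcal I_t$, and its error is $e(t)=x(t)-\hat x(t)$. Our estimators use $p$ and $d$ but not the law of $K$. Ties are broken lexicographically, which keeps all maps Borel.

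**Definition 3.** An estimator is robustly exponentially stable in the $\theta$-th moment if there are $A>0$ and $\mu\in(0,1)$ such that, for all $t\ge0$,
$$\mathbb E|e(t)|^\theta\le A\Big(\mu^{\theta t}\,\mathbb E|e(0)|^\theta+\sum_{\tau<t}\mu^{\theta(t-\tau)}\,\mathbb E\,\bar w(\tau)^\theta\Big).\tag{6}$$

Finally, put $\omega=(1-p)/p$ if $d=1$ and $\omega=d/p$ otherwise, and let
$$\nu=\ln(1+1/\omega).$$
For $d=1$ this is $\nu=-\ln(1-p)$.

## III. Random sampling of exponentially detectable systems

**Theorem 1.** Let Assumption 1 hold.

(i) Suppose that (3) holds. Let $\mu\in(\lambda,1)$, $L=CL_h$ and
$$\kappa=\frac{\ln(\mu/\lambda)}{24\,\ln(10L+1)\,\ln(L/\lambda)}.$$
For all $p$, $d$ and $\theta\in(0,\kappa\nu]$, there are an estimator and a constant $A$ such that (6) holds whenever Assumption 2 does. If $\nu\le1$ and $\theta=\kappa\nu$, one can take $A=(2/\nu)^c$, where $c$ depends only on $C,L_h,\lambda,\mu,m$.

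(ii) Conversely, suppose that for some random set $K$ and some $\theta>0$, an estimator satisfies (6) for all deterministic $x(0),\hat x(0),u,w,v$. Then (1) is exponentially detectable.

To interpret (i), take $d=1$ and $p\le1/2$, and let $|e(0)|$ and $\bar w$ be bounded by $\varepsilon$. Markov's inequality gives, with $c'$ independent of $p$,
$$\mathbb P(|e(t)|>g\varepsilon)\le p^{-c'}g^{-\kappa p}\qquad(g\ge1,\ t\ge0).\tag{7}$$
At a fixed confidence level, the noise gain is thus $\exp(O(p^{-1}\ln p^{-1}))$. At the other extreme, $\theta=2$ is allowed when $d=1$ and $p$ is close to one.

### A. Two lemmas on weighted guesses

Fix a horizon $T$. In Lemmas 1–4, $\mathbb P$ and $\mathbb E$ are conditional on $\mathcal F_0$.

An *ensemble* is a finitely supported distribution $Q$ of a sequence $(P_0,\dots,P_{T-1})$ of output predictions. It may depend on the data, provided that the distribution of $(P_0,\dots,P_t)$ is a function of $\mathcal I_t$. The estimator computes $Q$ exactly. We call its probabilities *weights*, to distinguish them from $\mathbb P$.

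Given tolerances $\varrho_t>0$, let $\pi_t$ be the distribution of $P_t$ under $Q$ conditioned on
$$|P_\tau-y(\tau)|\le\varrho_\tau\quad\text{for all }\tau\in K\text{ with }\tau\le t-d.$$
The conditioning is omitted if this event has weight zero. In either case $\pi_t$ is a function of $\mathcal I_t$.

**Lemma 1.** Let
$$D=-\ln Q\big(|P_t-y(t)|\le\varrho_t\text{ for all }t<T\big),\qquad c_t=-\ln\pi_t\big(B(y(t),\varrho_t)\big).$$
If Assumption 2 holds and $D$ is finite, then $c_t\le D$ and
$$\mathbb E\sum_{t<T}c_t\le\frac dp\,\mathbb ED,\qquad \mathbb E\sum_{t<T,\ t\notin K}c_t\le\frac{d(1-p)}p\,\mathbb ED.$$

*Proof.* Predictions that are within tolerance at all times survive every conditioning, so $c_t\le D$.

Let $M_t$ be the weight of being within tolerance at all $\tau\in K\cap[0,t]$, with $M_t=1$ for $t<0$. This sequence is nonincreasing and at least $e^{-D}$. For $t\in K$ we have $e^{-c_t}\ge M_t/M_{t-d}$. Hence
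$$\sum_{t<T,\ t\in K}c_t\le\sum_{t<T}\ln\frac{M_{t-d}}{M_t}\le dD.$$
Each $c_t$ is nonnegative and $\mathcal F_t$-measurable. By (5), $\mathbb E[c_t1_{t\in K}]\ge p\,\mathbb Ec_t$ and $\mathbb E[c_t1_{t\notin K}]\le(1-p)\,\mathbb Ec_t$. Both claims follow. ∎

The next lemma is deterministic. A *record* $z=(z(0),z(1),\dots)$ is a guess of the complete output sequence. Let $0<s_1(t)<\dots<s_{J+1}(t)$ be radii. Let $P_t(z)$ be a function of $z(0),\dots,z(t-1)$ such that, for $j\le J$ and $t<T$,
$$|z(\tau)-y(\tau)|\le s_j(\tau)\ \text{ for all }\tau<t\quad\Longrightarrow\quad|P_t(z)-y(t)|\le\tfrac12\big(s_{j+1}(t)-s_j(t)\big).\tag{8}$$

Given finitely supported distributions $\pi_t$ and a set of times $K'$, generate a record as follows. First choose $j$ uniformly from $\{1,\dots,J\}$. At $t\in K'$, set $z(t)=y(t)$. At any other time, draw $z(t)$ from $\pi_t$ conditioned on the ball
$$B\Big(P_t(z),\ \tfrac12\big(s_{j+1}(t)+s_j(t)\big)\Big).\tag{9}$$
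If this ball has weight zero, set $z(t)=P_t(z)$.

**Lemma 2.** Suppose that (8) holds and that all $c_t=-\ln\pi_t(B(y(t),s_1(t)))$ are finite. Then the event $\{|z(t)-y(t)|\le s_j(t)\text{ for all }t<T\}$ has weight at least
$$\exp\Big(-\frac1J\sum_{t<T,\ t\notin K'}c_t\Big).$$

*Proof.* Write $q_{t,j}=\pi_t(B(y(t),s_j(t)))>0$. Fix $j$, and suppose that the record has stayed within $s_j$ of $y$ before time $t\notin K'$. By (8), the ball (9) contains $B(y(t),s_j(t))$ and is contained in $B(y(t),s_{j+1}(t))$. So the record stays within $s_j(t)$ with conditional weight at least $q_{t,j}/q_{t,j+1}$.

By the inequality of arithmetic and geometric means, the total weight is at least
$$\frac1J\sum_{j=1}^J\prod_{t\notin K'}\frac{q_{t,j}}{q_{t,j+1}}\ \ge\ \prod_{t\notin K'}\Big(\frac{q_{t,1}}{q_{t,J+1}}\Big)^{1/J}\ \ge\ \prod_{t\notin K'}q_{t,1}^{1/J}.\qquad∎$$

Lemma 1 multiplies the cost $D$ by a factor that depends on the sampling rate. Lemma 2 divides it by $J$, which we are free to choose. Alternating them drives the cost to zero.

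### B. Sufficiency of exponential detectability

In this subsection, (3) and Assumptions 1 and 2 hold. Set
$$a=5L,\qquad b=2a+1,\qquad J=\lceil2\omega+1\rceil,\qquad \alpha=\frac{\ln(\mu/\lambda)}{2\ln b},$$
$$\rho=24C(\lambda\mu)^{T/2},\qquad \eta=mT\log_2(b)\,e^{\nu(J-\alpha T)/6},\qquad R_T=|e(0)|\oplus\max_{t<T}\lambda^{-t}\bar w(t).$$
The choice of $J$ ensures
$$\omega/J\le e^{-\nu J/6}.\tag{10}$$
Indeed, if $\omega\ge1$, then $\nu J\le J/\omega\le4$ and $\omega/J\le1/2<e^{-2/3}$. If $\omega<1$, then $J\le3$ and $J/\omega>e^\nu$. The same two cases show that $\nu J\le4$ whenever $\nu\le1$.

**Lemma 3.** For every $r>0$ there is a function $\Phi_r\in\mathbb X$ of $\mathcal I_T$ such that
$$\mathbb P\big(R_T\le r\ \text{ and }\ |\Phi_r-x(T)|>\rho r/2\big)\le\eta.$$

*Proof.* We may assume that $R_T\le r$ surely. Otherwise, replace $x(0)$ by $\hat x(0)$ when $|e(0)|>r$, and replace $w(t)$ or $v(t)$ by zero when its norm exceeds $r\lambda^t$. Keep $u$ and $K$. The new signals satisfy Assumption 2, and they agree with the old ones on the event $R_T\le r$.

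*Part one: an estimator for complete records.* Following the full information estimator [4], let $O_t(z)$ be the terminal state of a solution $(\chi,\hat w)$ of (1), with input $u$, that minimizes
$$|\chi(0)-\hat x(0)|\oplus\max_{\tau<t}\lambda^{-\tau}\big(|\hat w(\tau)|\oplus|h(\chi(\tau))-z(\tau)|\big).$$
A minimizer exists because the cost is continuous and coercive. Put $P_t(z)=h(O_t(z))$.

For $s\ge1$, call $z$ *$s$-accurate before $t$* if $|z(\tau)-y(\tau)|\le sr\lambda^\tau$ for all $\tau<t$. For such a record the true solution has cost at most $2sr$, and hence so does the minimizer. By (3),
$$|O_t(z)-x(t)|\le4Csr\lambda^t\quad(t\le T),\qquad |P_t(z)-y(t)|\le asr\lambda^t\quad(t<T).\tag{11}$$

*Part two: improving the guesses.* We construct distributions $Q_0,Q_1,\dots$ of records such that the distribution of $(z(0),\dots,z(t-1))$ is a function of $\mathcal I_t$. Each defines an ensemble through $P_t(z)$. Let $\sigma_i=b^{iJ}$ and
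$$D_i=-\ln Q_i(z\text{ is }\sigma_i\text{-accurate before }T).$$

Let $\Gamma$ be a maximal $1$-separated subset of $B(0,a)\subset\mathbb R^m$. Comparing volumes gives $|\Gamma|\le b^m$. Under $Q_0$, draw $z(t)$ uniformly from $P_t(z)+r\lambda^t\Gamma$. By (11), at each step at least one choice preserves $1$-accuracy. Therefore $D_0\le mT\ln b$.

Given $Q_i$, form the distributions $\pi_t$ with tolerances $\varrho_t=b\sigma_ir\lambda^t$. By (11), the quantity $D$ of Lemma 1 is at most $D_i$. Let $Q_{i+1}$ be generated as in Lemma 2, with
$$s_j(t)=b^j\sigma_ir\lambda^t,\qquad K'=K\ \text{ if }d=1,\qquad K'=\emptyset\ \text{ if }d>1.$$
With this choice of $K'$, the entries before $t$ use only $\mathcal I_t$. Condition (8) follows from (11), because $a=(b-1)/2$.

Lemmas 1 and 2 show that $D_{i+1}$ is finite and that $\mathbb ED_{i+1}\le(\omega/J)\,\mathbb ED_i$. Take $k=\lfloor\alpha T/J\rfloor$. By (10) and Markov's inequality,
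$$\mathbb P(D_k\ge\ln2)\le mT\log_2(b)\,e^{-\nu kJ/6}\le\eta.$$

*Part three: the estimate.* We have $\sigma_k\le(\mu/\lambda)^{T/2}$. So if $D_k<\ln2$, then by (11) the distribution of $O_T(z)$ under $Q_k$ gives weight more than $1/2$ to $B(x(T),\rho r/6)$.

Let $\Phi_r$ be a point of its support for which $B(\Phi_r,\rho r/3)$ has weight more than $1/2$, or any point of the support if there is none. If $D_k<\ln2$, such a point exists and the two balls intersect. Hence $|\Phi_r-x(T)|\le\rho r/2$. ∎

We now remove the need to know $r$. Put $\Lambda=2(L/\lambda)^T$ and $\eta'=2\eta(1+\log_2\Lambda)$.

**Lemma 4.** There is an estimate $\hat x(T)\in\mathbb X$, computed from $\mathcal I_T$, such that $|e(T)|\le4\rho\Lambda R_T$ always holds. Moreover, for every $\mathcal F_0$-measurable $r_0\ge0$,
$$\mathbb P\big(R_T\le r_0\ \text{ and }\ |e(T)|>4\rho r_0\big)\le\eta'.$$

*Proof.* Let $\xi$ be the solution from $\hat x(0)$ with input $u$ and no disturbance. Let
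$$H=\max_{t\in K,\ t\le T-d}|y(t)-h(\xi(t))|.$$
For $j\in\mathbb Z$, put $\zeta_j=\xi(T)$ if $H\le2^j\lambda^T$, and $\zeta_j=\Phi_{2^j}$ otherwise. Define
$$\mathcal B_j=B(\zeta_j,\rho2^j)\cap\mathbb X,\qquad S_j=\bigcap_{i\ge j}\mathcal B_i.$$
The sets $S_j$ are compact and nested, and they contain $\xi(T)$ for large $j$. Choose $\hat x(T)$ in the intersection of all nonempty $S_j$. Then
$$x(T)\in S_j\quad\Longrightarrow\quad|e(T)|\le2\rho\,2^j.\tag{12}$$

By (4), $|x(t)-\xi(t)|\le L^tR_T$ for $t\le T$, and so $H\le2L^TR_T$. If $2^j\ge\Lambda R_T$, it follows that $\zeta_j=\xi(T)$ and $x(T)\in\mathcal B_j$. With (12), this proves the first claim, and also the second when $r_0=0$.

Next we show that, for each fixed $j$,
$$\mathbb P\big(R_T\le2^j\ \text{ and }\ x(T)\notin\mathcal B_j\big)\le2\eta.\tag{13}$$
Apply Lemma 3 with $r=2^j$ to the true signals. Apply it also to the solution $\xi$ with the measurement noise that equals $y(t)-h(\xi(t))$ when this vector has norm at most $2^j\lambda^T$, and is zero otherwise. This noise is $\mathcal F_t$-measurable, so Assumption 2 holds for it.

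Suppose that $R_T\le2^j$ and that neither exceptional event occurs. If $H>2^j\lambda^T$, the first application gives $x(T)\in\mathcal B_j$. Otherwise both sets of signals produce the same $\mathcal I_T$. Then $\Phi_{2^j}$ is within $\rho2^{j-1}$ of both $x(T)$ and $\xi(T)$, and again $x(T)\in\mathcal B_j$. This proves (13).

For $r_0>0$, at most $1+\log_2\Lambda$ indices satisfy $r_0\le2^j<\Lambda r_0$. Suppose that $R_T\le r_0$ and that none of the corresponding events in (13) occurs. Then $x(T)\in\mathcal B_j$ for all $2^j\ge r_0$, and (12) gives $|e(T)|\le4\rho r_0$. ∎

*Proof of Theorem 1(i).* Since $\theta\le\kappa\nu$, we have $\Lambda^\theta\le2^\theta e^{\nu\alpha T/12}$. We can therefore fix $T$ so large that
$$\Lambda^\theta\eta'\le1,\qquad 2(4\rho)^\theta\le\mu^{\theta T}.\tag{14}$$
Either $R_T=|e(0)|$ or $R_T\le\lambda^{-T}\max_{t<T}\bar w(t)$. In the first case use both claims of Lemma 4 with $r_0=|e(0)|$. In the second case use its first claim. This yields
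$$\begin{aligned}\mathbb E|e(T)|^\theta&\le(4\rho)^\theta(1+\Lambda^\theta\eta')\,\mathbb E|e(0)|^\theta+(4\rho\Lambda\lambda^{-T})^\theta\sum_{t<T}\mathbb E\bar w(t)^\theta\\&\le\mu^{\theta T}\,\mathbb E|e(0)|^\theta+(\Lambda\lambda^{-T})^\theta\sum_{t<T}\mathbb E\bar w(t)^\theta.\end{aligned}$$

The estimate $\hat x(T)$ is $\mathcal F_T$-measurable, and Assumption 2 is invariant under time shifts. So we may repeat the construction on every block $[kT,(k+1)T]$, with prior guess $\hat x(kT)$. Inside a block, use open-loop prediction. By (4),
$$|e(t)|\le L^T\big(|e(kT)|\oplus\max_{kT\le\tau<t}\bar w(\tau)\big),\qquad kT\le t<(k+1)T.$$
Iterating gives (6) with $A=(L^T\Lambda\lambda^{-T}\mu^{-2T})^\theta$.

Finally, let $\nu\le1$ and $\theta=\kappa\nu$. Then $\nu J\le4$, so $\Lambda^\theta\eta'=O(T^2e^{-\nu\alpha T/12})$. The second condition in (14) holds once $T$ exceeds a constant multiple of $1/\nu$. Hence (14) holds for some $T=O(\nu^{-1}\ln(2/\nu))$, and $\ln A=O(\ln(2/\nu))$. The implied constants depend only on $C,L_h,\lambda,\mu,m$. ∎

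### C. Necessity of exponential detectability

*Proof of Theorem 1(ii).* We use the standard indistinguishability argument [2], [3]. Take two solutions with the same input, and run the estimator on each with prior guess $x_2(0)$. Give the first the noise $h(x_2)-h(x_1)$ and the second no noise. The data, and hence the estimates, coincide.

Put $g=(|w_1|+|w_2|)\oplus|\Delta h|$. The triangle inequality and (6) give
$$|\Delta x(t)|^\theta\le2^\theta A\Big(\mu^{\theta t}|\Delta x(0)|^\theta+2\sum_{\tau<t}\mu^{\theta(t-\tau)}g(\tau)^\theta\Big).$$
With $\lambda=\sqrt\mu$, the sum is at most $(1-\lambda^\theta)^{-1}\max_{\tau<t}(\lambda^{t-\tau}g(\tau))^\theta$. This proves (3). ∎

### D. Sampling at a vanishing rate

**Theorem 2.** Let Assumption 1 and (3) hold, let $\mu\in(\lambda,1)$, and let $\alpha$ be as above. Suppose that Assumption 2 holds with $d=1$ and with $p$ in (5) replaced by
$$p_t=\min\Big\{\frac12,\ \frac{48}{\alpha}\,\frac{\ln(t+3)}{t+3}\Big\}.$$
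Then there is an estimator such that, almost surely on the event $\sup_t\lambda^{-t}\bar w(t)<\infty$, we have $|e(t)|\le\mu^t$ for all large $t$. Independent sampling with probabilities $p_t$ uses $O(\ln^2t)$ samples up to time $t$ in expectation.

*Proof.* The sequence $p_t$ is nonincreasing. For each $T\ge1$ we can therefore define $\hat x(T)$ by Lemma 4 on the whole interval $[0,T]$, with $p=p_T$.

For large $T$ we have $24\ln(T)/(\alpha T)\le p_T\le\nu\le1$. Hence $\eta'=O(T^2e^{-\nu\alpha T/6})=O(T^{-2})$. Fix an integer $r_0\ge1$. By the Borel–Cantelli lemma, almost surely on the event $\sup_TR_T\le r_0$,
$$|e(T)|\le96C(\lambda\mu)^{T/2}r_0\le\mu^T\quad\text{for all large }T.$$
The union over $r_0$ proves the first claim. The second follows by summing $p_t$. ∎

## IV. Random sampling of general i-IOSS systems

We now allow arbitrary comparison functions in (2). For a nonnegative sequence $g$, write $\langle g\rangle=\limsup_{T\to\infty}\frac1T\sum_{t<T}g(t)$.

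**Theorem 3.** Let $\mathbb X$ be compact and let (1) be i-IOSS. Suppose that Assumption 1 holds and that (4) holds for some $L$. For all $p$ and $d$ there are an estimator and $\gamma\in\mathcal K$ such that, under Assumption 2,
$$\langle|e|\rangle\le\gamma(\langle\bar w\rangle)\quad\text{almost surely on the event }\langle\bar w\rangle<\infty.$$

*Proof.* Let $Y$ be a closed ball containing $h(\mathbb X)$, with diameter $\Delta>0$. Projecting the measurements onto $Y$ does not increase $|v|$, so we assume $y(t)\in Y$.

*Part one: an estimator for complete records.* Choose strictly increasing integers $N_k$ and decreasing numbers $r_k>0$ with
$$\beta(\operatorname{diam}\mathbb X,N_k)\oplus\gamma_1(2r_k)\oplus\gamma_2(2r_k)\le1/k.$$
For $t\ge N_k$, say that a solution $(\chi,\hat w)$ on $[t-N_k,t]$ fits $z$ at level $k$ if, for every $i\le k$, it satisfies $|\hat w|\oplus|h(\chi)-z|\le r_i$ on $[t-N_i,t)$. Let $O_t(z)$ be the terminal state of a solution that fits at the highest possible level, or a fixed point of $\mathbb X$ if there is none. By (2),
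$$|w|\oplus|h(x)-z|\le r_k\ \text{ on }[t-N_k,t)\quad\Longrightarrow\quad|O_t(z)-x(t)|\le1/k.\tag{15}$$

*Part two: predicting the output to a given accuracy.* We claim that for every $\delta>0$ there are $\varepsilon>0$, a horizon $T$ and predictions $\hat y(t)\in Y$, computed from $\mathcal I_t$, such that
$$\mathbb E\Big[1_{\{\max_{t<T}\bar w(t)\le\varepsilon\}}\sum_{t<T}|\hat y(t)-y(t)|^2\ \Big|\ \mathcal F_0\Big]\le\delta T.\tag{16}$$

Choose an integer $J$ with $\Delta^2(d/p)^2\,n\ln(2L+3)/J\le\delta/3$, and set $s_{J+1}=\sqrt{\delta/3}$. For $j=J,\dots,1$, choose $k_j$ with $L_h/k_j\le s_{j+1}/8$, and put $s_j=\min\{s_{j+1}/4,\ r_{k_j}/2\}$. Let $N=\max_jN_{k_j}$ and $\varepsilon=s_1/(L_h+1)$.

As in Lemma 3, we may assume $\bar w\le\varepsilon$. By (15), the rule $P_t(z)=h(O_t(z))$ satisfies (8) for $t\ge N$, with the constant radii $s_j$.

Let $\Gamma$ be a maximal $\varepsilon$-separated subset of $\mathbb X$. Draw $\chi(0)$ uniformly from $\Gamma$, and draw $\chi(t+1)$ uniformly from
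$$\Gamma\cap B\big(f(\chi(t),u(t),0),\,(L+1)\varepsilon\big).$$
This set is nonempty and has at most $(2L+3)^n$ points. If $|\chi(t)-x(t)|\le\varepsilon$, then by (4) it contains a point within $\varepsilon$ of $x(t+1)$. So the ensemble $h(\chi(t))$, with tolerance $s_1$, has cost
$$D_0\le\ln|\Gamma|+Tn\ln(2L+3).$$
Let $\pi_t$ and $c_t$ be the associated quantities of Lemma 1.

We build a second ensemble. For $t<N$, draw $z(t)$ as the image under $h$ of an independent uniform point of $\Gamma$, and use $z(t)$ itself as the prediction. For $t\ge N$, generate $z(t)$ as in Lemma 2 with $K'=\emptyset$, and predict $P_t(z)$. Each of the first $N$ entries is within $s_1$ of $y$ with weight at least $1/|\Gamma|$. The proof of Lemma 2 therefore bounds the cost of this ensemble, for tolerance $s_{J+1}$, by
$$D_1\le N\ln|\Gamma|+\frac1J\sum_{t<T}c_t.$$

Let $\pi'_t$ and $c'_t$ be its associated quantities, and let $\hat y(t)$ be the mean of $\pi'_t$. Jensen's inequality gives
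$$|\hat y(t)-y(t)|^2\le\delta/3+\Delta^2(1-e^{-c'_t})\le\delta/3+\Delta^2c'_t.$$
Two applications of Lemma 1 bound the left side of (16) by $2\delta T/3$ plus a constant independent of $T$. Thus (16) holds for large $T$.

*Part three: combining all accuracies.* Let $\hat y_k$ be the predictor for $\delta=1/k$, with parameters $\varepsilon_k$ and $T_k$, restarted every $T_k$ steps. Put $\ell_k(t)=|\hat y_k(t)-y(t)|^2$. The blocks in which $\bar w$ exceeds $\varepsilon_k$ have upper density at most $T_k\langle\bar w\rangle/\varepsilon_k$. By (16) and the strong law for bounded martingale differences,
$$\langle\ell_k\rangle\le1/k+\Delta^2T_k\langle\bar w\rangle/\varepsilon_k\quad\text{almost surely.}\tag{17}$$

Put $\iota=1/(2\Delta^2)$. Let $\hat y(t)$ now be the average of the $\hat y_k(t)$ with weights proportional to
$$2^{-k}\exp\Big(-\iota\sum_{\tau\in K,\ \tau<t,\ \tau\equiv t\ (\mathrm{mod}\ d)}\ell_k(\tau)\Big).$$
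It is a function of $\mathcal I_t$. Put $\ell(t)=|\hat y(t)-y(t)|^2$.

For $y\in Y$, the function $\exp(-\iota|\cdot-y|^2)$ is concave on $Y$. A sample at time $t$ therefore multiplies the total weight of its residue class by at most $e^{-\iota\ell(t)}$. The total weight is at least its $k$-th term, so, as in [12, Ch. 3],
$$\sum_{t\in K,\ t<T}\ell(t)\le\sum_{t<T}\ell_k(t)+\frac{dk\ln2}{\iota}\quad\text{for all }T\text{ and }k.$$
Along each residue class modulo $d$, the variables $\ell(t)\big(1_{t\in K}-\mathbb P(t\in K\mid\mathcal F_t)\big)$ are bounded martingale differences. Hence $p\langle\ell\rangle\le\inf_k\langle\ell_k\rangle$ almost surely.

Finally, set $\hat x(t)=O_t(\hat y)$ for $t\ge1$. By (15), for every $i$,
$$\langle|e|\rangle\le\frac1i+\operatorname{diam}\mathbb X\cdot\frac{N_i}{r_i}\Big(\langle\bar w\rangle+\sqrt{\langle\ell\rangle}\Big).$$
With (17), this bounds $\langle|e|\rangle$ by a deterministic nondecreasing function of $\langle\bar w\rangle$ that tends to zero at zero. We may cap this function at $\operatorname{diam}\mathbb X$. It is then dominated by some $\gamma\in\mathcal K$. ∎

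## V. Examples

### A. Deterministic sampling fails

A deterministic sampling rule decides whether to sample at $t$ from the prior guess, the inputs and the earlier samples. Fixed schedules and self-triggered schemes are both of this kind.

**Proposition 1.** For every $\varrho<1$ there is a scalar, globally Lipschitz, exponentially i-IOSS system with the following property. For every set $K$ of lower density at most $\varrho$, some unbounded undisturbed solution has the same outputs on $K$ as the zero solution.

*Proof.* Choose an integer $M\ge1$ with $M/(M+2)>\varrho$. For $k\in\mathbb Z$, let $I_k=4^k[1,3]$ and $Z_k=4^k[1,3/2]$. Let $g$ and $h$ vanish on $(-\infty,0]$, and define them on $(0,\infty)$ by linear interpolation of
$$g(4^k)=4^{k-2},\qquad g(\tfrac32\,4^k)=3\cdot4^{k-2},\qquad h|_{Z_k}=0,\qquad h(3\cdot4^k)=3\cdot4^{k+M}.$$
Both maps are Lipschitz, and $g$ has constant $1/4$. The system $x^+=g(x)+h(x)+w$ with output map $h$ satisfies
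$$|\Delta x^+|\le\tfrac14|\Delta x|+|\Delta h|+|\Delta w|,$$
so it is exponentially i-IOSS.

The map $F=g+h$ satisfies $F(Z_k)=I_{k-2}$ and $F(I_k)\supseteq I_{k+M}$. Put $k_t=Mt-(M+2)|K\cap[0,t)|$. Let $E_t=Z_{k_t}$ for $t\in K$ and $E_t=I_{k_t}$ otherwise. Then $F(E_t)\supseteq E_{t+1}$. By compactness, some undisturbed solution has $x(t)\in E_t$ for all $t$. Its output vanishes on $K$, and it is unbounded because $\limsup_t k_t=\infty$. ∎

Suppose that a deterministic rule has lower density at most $\varrho$ along the zero solution. Along the unbounded solution it takes the same samples and reads the same values. Every estimator then has unbounded error on one of the two.

For Bernoulli sampling with $p\le\varrho$, the system almost surely fails to be sample-based i-IOSS. Theorem 1 applies to it nonetheless.

### B. Sharpness of the moment order and the gain

**Proposition 2.** There is an exponentially i-IOSS system with linear output map, together with random signals independent of $K$ that satisfy $e(0)=0$ and $\bar w\le1$, such that under Bernoulli sampling every estimator has the following properties.

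(a) If $\theta>\nu/\ln3$, then $\mathbb E|e(t)|^\theta\to\infty$.

(b) If $p$ is small and $N=\lfloor\ln(1/p)/(20p)\rfloor$, then $\mathbb P(|e(2N)|\ge3^N/2)\ge1/3$.

Thus the moment order in Theorem 1 and the logarithm of the gain obtained from (7) are optimal up to constant factors.

*Proof.* Let $S$ be the set of nonnegative integers with ternary digits in $\{0,1\}$, and let $\wedge$ be the digitwise product. Take $\mathbb X=S^4$, $\mathbb U=S$, $\mathbb W=\{0,1\}$ and
$$x_1^+=3x_1+w,\quad x_2^+=x_1\wedge u,\quad x_3^+=x_1-(x_1\wedge u),\quad x_4^+=x_3,\quad h(x)=(x_2,x_4).$$
Comparing the highest differing digit shows that $x_1\mapsto x_1\wedge u$ is $3$-Lipschitz on $S$. Also $x_1(t-3)=x_2(t-2)+x_4(t-1)$. So for $t\ge3$ the state is a Lipschitz function of the last two outputs and the last three disturbances, uniformly in $u$. This gives exponential i-IOSS.

Let $x(0)=\hat x(0)=0$ and $v=0$. Let all $w(t)$, and the lowest $t+1$ digits of each $u(t)$, be independent fair bits. Call $w(\tau)$ *hidden* if no sample before $t$ displays it. This event depends only on $K$ and $u$. Flipping a hidden bit leaves the data unchanged and changes $x_1(t)$ by $3^{t-1-\tau}$. The error is then at least half of this with conditional probability at least $1/2$.

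With probability $e^{-\nu t}$ there is no sample before $t$, and then $w(0)$ is hidden. This proves (a).

For (b), take $t=2N$. By Markov's inequality, the number $k$ of samples is at most $\frac12\ln(1/p)$ with probability at least $4/5$. Two samples are adjacent with probability at most $2Np^2$, which tends to zero with $p$.

A sample at time $s$ involves only $u(s-1)$ and $u(s-2)$. So if no samples are adjacent and $k\le\frac12\ln(1/p)$, the bits $w(0),\dots,w(N-1)$ are hidden independently, each with probability at least $4^{-k}\ge p^{\ln2}$. Since $Np^{\ln2}\to\infty$, one of them is hidden with overall probability at least $2/3$ for small $p$. This proves (b). ∎

### C. General i-IOSS gives no uniform bound at individual times

**Proposition 3.** There is a system without inputs or disturbances that satisfies the hypotheses of Theorem 3 and has the following property. For Bernoulli sampling with $p<1/2$ there is $q_0>0$ such that, for every estimator, prior guess and $t\ge1$, some initial state gives $\mathbb P(|e(t)|\ge1/24)\ge q_0$.

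*Proof.* We use recursive secret sharing on a binary tree. Let $G$ be the compact group of bit sequences $(\xi_k)_{k\ge1}$ with $\xi_k=\xi_{2k}+\xi_{2k+1}$ modulo $2$. Every tail of such a sequence determines all of it. Write $[\xi]=1+2\sum_k\xi_k3^{-k}\in[1,2]$, and let
$$\mathbb X=\{0\}\cup\{4^{-k}[\xi]:k\ge1,\ \xi\in G\}.$$
Put $f(x)=4x$ at the points with $k\ge2$, and $f(x)=0$ otherwise. Put $h(4^{-k}[\xi])=12^{-k}(1+\xi_k)$ and $h(0)=0$.

Points with indices $k<k'$ are at least $4^{-k}/2$ apart, and $\xi_k\ne\xi'_k$ implies $|[\xi]-[\xi']|\ge3^{-k}$. Hence $f$ and $h$ are Lipschitz.

A nonzero output identifies $k$ and $\xi_k$, and the earlier outputs list $\xi_{k+1},\xi_{k+2},\dots$. So two solutions on $(-\infty,0]$ with equal outputs at all negative times coincide at time $0$. By compactness, for every $\delta>0$ there are $N$ and $s>0$ such that $N$ consecutive output differences of at most $s$ force $|\Delta x|\le\delta$ at the next time. Consequently
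$$|\Delta x(t)|\le\sigma(t)\oplus\gamma_2\big(\max_{\tau<t}|\Delta h(\tau)|\big)$$
for some $\sigma\in\mathcal L$ and $\gamma_2\in\mathcal K$. We also have $|\Delta x(t)|\le L^t|\Delta x(0)|$, and $\min\{\sigma(t),L^tr\}$ is dominated by a $\mathcal{KL}$-function. Thus the system is i-IOSS.

Now let $\xi$ be uniform on $G$ and $x(0)=4^{-t-1}[\xi]$, so that $x(t)=[\xi]/4$. The samples before $t$ reveal each node $k\ge2$ of the tree independently, with probability at most $p$. Since $2(1-p)>1$, with some probability $2q_0>0$ independent of $t$ there is an infinite path of unrevealed nodes starting at the root.

The indicator of such a path belongs to $G$. Adding it to $\xi$ preserves the distribution of $\xi$ and the data, and it moves $x(t)$ by at least $1/12$. Hence $\mathbb P(|e(t)|\ge1/24)\ge q_0$ on average over $\xi$, and therefore for some $\xi$. ∎

## VI. Conclusion

For exponentially detectable systems with Lipschitz output map, random sampling at any positive rate permits global robust estimation, with any decay rate $\mu>\lambda$. Sparsity lowers the order of the bounded moments and raises the noise gain. For Bernoulli sampling, the worst-case orders of both effects are those found here. For general i-IOSS Lipschitz systems on compact sets, the time-averaged error is robustly bounded. None of these results requires the realized sampling set to satisfy a sample-based detectability condition.

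The estimators enumerate a number of records that is exponential in the horizon. It remains open whether the same guarantees can be reached efficiently, and whether the $O(\log^2t)$ sample count of Theorem 2 is optimal.
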